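# Phantom nulls and the optimal power of resampling-based FDR control in Bayesian linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-X procedures control the false discovery rate (FDR) by resampling covariates. Ahn, Lin and Mei conjectured that one such procedure attains the Bayes-optimal power in Bayesian linear models. Their procedure, however, is told the null proportion $\pi_0$. We ask how much of this knowledge resampling can supply by itself.

When the effects take both signs, the data are explained equally well by a model with strictly more nulls. Every resampling-valid procedure therefore wastes a constant fraction of its FDR level. We identify the largest null proportion $\pi^\dagger$ compatible with the data, up to a vanishing perturbation of the design. It is the largest $c$ for which the self-consistent equation remains solvable after the prior $\Pi$ is replaced by the *signed* measure $\Pi-c\delta_0$. The optimal power of stable resampling-valid procedures at level $\alpha$ equals the Bayes-optimal power at level $\alpha\pi_0/\pi^\dagger$. These sharp results need a scalar condition, which we verify for every bounded prior when $n\ge 6d$, and for sufficiently sparse priors at every aspect ratio.

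## 1 Introduction

A variable selection method is judged by two criteria. It should control the FDR whatever the relation between response and covariates, and it should be powerful when the analyst's working model is right. Knockoffs and the conditional randomization test (CRT) meet the first criterion by resampling covariates from their known law [CFJL18, LKJR22]. The benchmark for the second is the Bayes rule, which thresholds the local fdr.

Ahn, Lin and Mei [ALM22] proposed two CRT-based procedures, PoPCe and PoEdCe, and conjectured that they attain this benchmark in high dimensional Bayesian linear models. Both end with the eBH procedure [WR22], using $\pi_0d$ as the number of nulls. If there are really $d_0$ nulls, eBH bounds the FDR by $\alpha d_0/(\pi_0d)$. The proof of their Theorem 1 thus gives level $\alpha$ only when $d_0\le\pi_0d$. Replacing $\pi_0$ by $1$ restores the guarantee, but lowers the effective level to $\alpha\pi_0$. This raises a question:

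> *How small a null proportion can resampling certify in the Bayesian linear model, and how much power is then left?*

Two answers suggest themselves. One is $\pi_0$ itself. The other is the minimum of the limiting p-value density, which is the identifiability limit for independent p-values [GW04]. We show that for effects of both signs the answer lies strictly between the two.

### 1.1 Model setup

The matrix $X\in\mathbb R^{n\times d}$ has i.i.d. $\mathcal N(0,1/n)$ entries and columns $x_j$. The response is
$$Y=X\beta+\sigma W,\qquad \beta_j\sim_{i.i.d.}\Pi=\pi_0\delta_0+(1-\pi_0)\Pi_\star,\qquad W\sim\mathcal N(0,\mathbf I_n),$$
with $X,\beta,W$ independent. Here $\sigma>0$, $\pi_0\in(0,1)$, and $\Pi_\star$ has bounded support and no atom at $0$. The prior is *two-sided* if $\Pi_\star$ charges both half-lines, and *one-sided* otherwise. Limits are taken as $n,d\to\infty$ with $n/d\to\delta\in(0,\infty)$.

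The local fdr is $P_j=\mathbb P(\beta_j=0\mid X,Y)$. A procedure returns a possibly randomized set $\mathcal R=\mathcal R(X,Y)\subseteq[d]$. Put $\mathtt{FDP}_S=|\mathcal R\cap S|/(|\mathcal R|\vee1)$ and, as in [ALM22],
$$\mathtt{BFDR}=\mathbb E\,\frac{\sum_{j\in\mathcal R}P_j}{|\mathcal R|\vee1},\qquad \mathtt{mTPR}=\frac{\mathbb E\sum_{j\in\mathcal R}(1-P_j)}{(1-\pi_0)d}.$$

### 1.2 Resampling validity and stability

For $S\subseteq[d]$, let $\mathcal Q_S$ be the set of laws of $(X,Y)$ under which $X_S$ has i.i.d. $\mathcal N(0,1/n)$ entries and is independent of $(X_{-S},Y)$. These are exactly the laws left unchanged by resampling the columns in $S$.

**Definition 1 (Resampling validity).** A procedure is *resampling-valid at level $\alpha$* if $\mathbb E_Q\mathtt{FDP}_S\le\alpha$ for all $S$ and all $Q\in\mathcal Q_S$.

The usual FDR proofs for Model-X knockoffs and for the CRT with eBH use only this invariance. These procedures are therefore resampling-valid for every choice of statistic. The same holds for PoPCe and PoEdCe with $d$ in place of $\pi_0d$. Definition 1 asks for more than validity over i.i.d. samples, since $Q$ may couple the rows.

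**Definition 2 (Stability).** Random matrices $\Delta_n$, coupled arbitrarily to the data, are *negligible* if $\|\Delta_n\|_F\to0$ in probability. A sequence of procedures is *stable* if, under the Bayesian linear model and for all negligible $\Delta_n$,
$$|\mathcal R(X+\Delta_n,Y)\,\triangle\,\mathcal R(X,Y)|/d\to0\quad\text{in probability}.$$
Both runs use the same internal randomness.

Since $\|X\|_F\approx\sqrt d$, these perturbations are very small. For example, thresholding a ridge estimator at a fixed level is stable.

### 1.3 Summary of contributions and paper outline

- **A finite-sample obstruction.** Theorem 1 bounds the BFDR of every resampling-valid procedure. For two-sided priors the bound is a fixed fraction of $\alpha$, up to an exponentially small term.
- **Phantom nulls.** Section 3.2 defines the threshold $\pi^\dagger$. Theorem 2 shows that a negligible perturbation turns any smaller fraction of the columns into pure noise.
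- **A matching certificate.** Theorem 3 gives a finite-sample test that refutes every null proportion above $\pi^\dagger$.
- **The optimal power.** Theorem 4 determines the limiting power of the best stable resampling-valid procedure.

**Practical implications.** The loss matters for moderate signals. Take the prior $0.6\delta_0+0.2\delta_1+0.2\delta_{-1}$ of [ALM22], with $\sigma=1$ and $\delta=6$. Proposition 1 gives $0.748<\pi^\dagger<0.851$, so between 19% and 30% of the level cannot be used. The loss vanishes rapidly for strong effects. Our certificate takes exponential time and is meant to locate the statistical limit.

### 1.4 Notations and conventions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\phi_s$ for the density of $\mathcal N(0,s\mathbf I)$. The scalar $G\sim\mathcal N(0,1)$ is independent of $\beta_1$, and $\rho=\mathbb E\beta_1^2$. Scalar functions act entrywise. Random quantities converge in probability, and $u\simeq v$ means $|u-v|/\sqrt n\to0$.

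## 2 Other related works

Earlier power analyses treat particular families of Model-X methods. These include the CRT for one hypothesis [KR22], the CRT and knockoffs with standard statistics [WJ22], and knockoff filters with optimized statistics [SF22]. Limits of fixed-X knockoffs appear in [LF21]. Our bounds follow from the validity guarantee, whatever the form of the procedure. Nie and Wu [NW23] showed that the optimal FDR tradeoff in the two-group model is a convexified thresholding curve. The limiting posterior marginals of the linear model were obtained in [CFLM23]; we rederive the part we need.

For independent p-values with unrestricted alternatives, the minimum of their density is the best identifiable upper bound on $\pi_0$ [GW04]. Gao and Roquain [GR26] recently gave optimal adaptive BH procedures with finite-sample control for independent and conformal p-values. Within Gaussian models, Fourier deconvolution estimates or tests the sparsity [Jin08, CV21]. Our certificate also deconvolves, but its validity assumes nothing about the response or the nonnull columns.

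Several of our tools come from spin glasses. The noise splitting behind Theorem 1 is the Gaussian decomposition used for sampling and functional inequalities in [BB19, MW24]. Theorem 2 adapts incremental approximate message passing (AMP) [Mon19, MZ24], algorithmic stochastic localization [EMS22], and the counting and planting of TAP solutions [FMM21, Hua24]. The recursion in Section 4 is a block version of the cavity iteration [CT21]. Its analysis uses the near-Gaussianity of typical projections [DF84].

## 3 Statistical limits of resampling-valid procedures

### 3.1 A finite-sample bound

Define
$$F(t,h)=\int e^{bh-tb^2/2}\,\Pi(\mathrm db),\qquad \kappa(s)=\inf_y\frac{(\Pi*\phi_s)(y)}{\phi_s(y)}=\inf_hF(1/s,h).$$
For a one-sided prior, $\kappa\equiv\pi_0$. For a two-sided prior the infimum is attained, $\kappa$ is continuous, and $\pi_0<\kappa<1$. In that case $\kappa$ is also strictly increasing, because $F(t,\cdot)$ is a Gaussian average of $F(t',\cdot)$ for $t'>t$.

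**Theorem 1 (Unavoidable conservativeness).** For all $n,d$ and $s>0$, every resampling-valid procedure at level $\alpha$ satisfies
$$\mathtt{BFDR}\le\frac{\alpha\pi_0}{\kappa(s)}+\mathbb P\big(s\|X\|^2\ge\sigma^2\big).$$

The last term is exponentially small when $s<\underline s:=\sigma^2/(1+\delta^{-1/2})^2$. The proof is in Appendix A. It uses validity only under laws in which all of $X$ has its nominal distribution.

### 3.2 The signed self-consistent equation

For $c\in[0,1]$ and $s>0$, define
$$R_c(s)=\inf_g\Big\{\mathbb E\big(\beta_1-g(\beta_1+\sqrt sG)\big)^2-c\,\mathbb E\,g(\sqrt sG)^2\Big\},\tag{1}$$
where $g$ ranges over bounded measurable functions. This is the Bayes risk of the signed prior $\Pi-c\delta_0$, and it can be negative. Minimizing pointwise gives $R_c(s)=-\infty$ for $c>\kappa(s)$. For $c<\kappa(s)$ and $t=1/s$ it gives
$$R_c(s)=\rho-\int\frac{(\partial_hF)^2}{F-c}(t,h)\,\phi_t(h)\,\mathrm dh=(1-c)\big(s-s^2\mathcal I_c(s)\big).\tag{2}$$
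Here $\mathcal I_c(s)$ is the Fisher information of the density $(\Pi*\phi_s-c\phi_s)/(1-c)$. Our threshold is
$$\boxed{\ \pi^\dagger=\sup\big\{c\in[0,1]:\ s\le\sigma^2+R_c(s)/\delta\ \text{ for some }s>0\big\}.\ }\tag{3}$$

With $c=0$ and equality, this is the self-consistent equation of [ALM22], whose solution is denoted there by $\tau_\star^2$. The next assumption prevents the solution from jumping as $R_0$ is deformed into $R_c$.

**Assumption 1 (No first-order transition).**

1. The equation $s=\sigma^2+R_0(s)/\delta$ has a unique solution $s_\star=1/t_\star$, and $R_0'(s_\star)<\delta$.
2. Let $\pi_0<c<\kappa(s)$, $\theta\in(0,1]$ and $R=(1-\theta)R_0+\theta R_c$. If $s=\sigma^2+R(s)/\delta$ and $R'(s)=\delta$, then $R''(s)<0$.

**Proposition 1.** (a) Assumption 1 holds for all $\Pi$ and $\sigma$ if $\delta\ge6$. For any fixed $\delta,\sigma,\Pi_\star$, it holds once $\pi_0$ is close enough to $1$.

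(b) For a one-sided prior, $\pi^\dagger=\pi_0$. For a two-sided prior satisfying Assumption 1,
$$\pi_0<\kappa(\underline s)\le\pi^\dagger<\kappa(s_\star).$$

The proof is in Appendix B. The number $\kappa(s_\star)$ is the minimum density of the likelihood ratio p-values in the scalar channel $\beta_1+\sqrt{s_\star}G$. That channel describes the local fdrs, but it does not describe what can be certified.

### 3.3 Phantom nulls

**Theorem 2 (Phantom nulls).** Let Assumption 1 hold and let $c<\pi^\dagger$. One can couple the Bayesian linear model with a random set $S$ and a matrix $X'$ so that
$$\mathbb P(|S|\ge cd)\to1,\qquad \mathbb E\|X-X'\|_F^2\to0,\qquad \mathcal L(X',Y\mid S)\in\mathcal Q_S.$$

The proof is in Appendix C. We label the columns in random order, using the "posterior" of the signed model given the earlier labels. An entropy identity then shows that the columns labeled null are nearly pure noise.

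## 4 Achieving the optimal power with finite-sample FDR control

### 4.1 Building blocks

**A leave-blocks-out recursion.** Split the rows, and likewise the columns, into $M$ blocks of nearly equal size. Fix bounded Lipschitz functions $f_0,\dots,f_{K-1}$. For a set $I$ of row blocks and a set $J$ of column blocks, put $m^0(I,J)=0$ and
$$\begin{aligned}
r^k(I,J)_a&=\big[Y-X\,m^k(I\cup\{a\},J)\big]_a,&&a\notin I,\\
z^k(I,J)_b&=\big[X^{\mathsf T}r^k(I,J\cup\{b\})\big]_b,&&b\notin J,\\
m^{k+1}(I,J)_b&=f_k\big(z^k(I,J)_b\big),&&b\notin J.
\end{aligned}\tag{4}$$
These vectors are zero on omitted blocks. They read neither the rows in $I$ nor the columns in $J$. The associated noise variances are
$$\tilde s_0=\sigma^2+\rho/\delta,\qquad \tilde s_{k+1}=\sigma^2+\delta^{-1}\mathbb E\big(\beta_1-f_k(\beta_1+\sqrt{\tilde s_k}G)\big)^2.\tag{5}$$

**Deconvolved denoisers.** Fix $c\in(\pi^\dagger,1)$. Appendix D provides real trigonometric polynomials $g_0,\dots,g_{K-1}$ for which the recursion $s_0=\tilde s_0$,
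$$s_{k+1}=\sigma^2+\delta^{-1}\Big\{\mathbb E\big(\beta_1-g_k(\beta_1+\sqrt{s_k}G)\big)^2-c\,\mathbb E\,g_k(\sqrt{s_k}G)^2\Big\}\tag{6}$$
has $s_0,\dots,s_{K-1}>0>s_K$. Obtain $f_k$ from $g_k$ by multiplying the coefficient of $e^{i\omega y}$ by $e^{(\tilde s_k-s_k)\omega^2/2}$.

The idea is that if $cd$ columns were pure noise, averaging over them would turn (4) into a recursion with variances $s_k$. The last of these is negative.

### 4.2 The certificate and the procedure

Let $\Lambda$ be the finite set of frequencies of all $g_k$ and $g_k^2$, including all pairwise sums. Let $\mathcal T_\eta$ be the set of datasets for which every vector computed in evaluating $r^K(\emptyset,\emptyset)$ satisfies
$$\Big|\frac{|r^k|^2}{n}-\tilde s_k\Big|\le\eta,\qquad \max_{\omega\in\Lambda}\Big|\frac1d\sum_je^{i\omega z^k_j}-\mathbb Ee^{i\omega(\beta_1+\sqrt{\tilde s_k}G)}\Big|\le\eta.$$
Let $\tilde{\mathbb P}_S$ denote probability over a fresh draw of $X_S$, with $(X_{-S},Y)$ held fixed. The certificate is the event
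$$\mathcal C=\mathcal T_{2\eta}\cap\big\{\tilde{\mathbb P}_S(\mathcal T_{2\eta})\le\alpha\ \text{ for all }S\text{ with }|S|=\lceil cd\rceil\big\}.$$

Let $\Phi=\pi_0/F(t_\star,t_\star\beta_1+\sqrt{t_\star}G)$ be the scalar local fdr. It has no atoms, since $F$ is strictly convex in $h$. For $u$ with $\mathbb P(\Phi\le u)>0$, put
$$\mathrm{fdp}(u)=\mathbb P(\beta_1=0\mid\Phi\le u),\qquad \mathrm{tpp}(u)=\mathbb P(\Phi\le u\mid\beta_1\ne0).$$
We also allow $u=0$, which rejects nothing and has $\mathrm{fdp}=\mathrm{tpp}=0$.

**Algorithm 1.** The inputs are $c>\pi^\dagger$, $\epsilon>0$, and an independent finitely supported threshold $U$ with $(1+\epsilon)(c/\pi_0)\,\mathbb E\,\mathrm{fdp}(U)\le\alpha$.

1. If $(X,Y)\notin\mathcal C$, reject nothing.
2. Run (4) again, with its own $K$ and $M$, and with $f_k$ the posterior mean at noise variance $\tilde s_k$.
3. For $j$ in block $b$, put $r=r^K(\emptyset,\{b\})$ and $Z_j=\sqrt n\langle x_j,r/|r|\rangle$. If $r=0$, use a fixed unit vector.
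4. Let $\mathcal R=\{j:\pi_0/F(t_\star,\sqrt{t_\star}Z_j)\le U\}$. Reject $\mathcal R$ if $|\mathcal R|\ge d\,\mathbb P(\Phi\le U\mid U)/(1+\epsilon)$, and nothing otherwise.

Steps 2–4 are a cross-fitted form of PoEdCe.

### 4.3 Frequentist validity and statistical optimality

**Theorem 3 (The certificate).** Let $c\in(\pi^\dagger,1)$ and $\alpha\in(0,1)$.

(a) For all $n,d$, we have $Q(\mathcal C)\le\alpha$ whenever $Q\in\mathcal Q_S$ and $|S|\ge cd$.

(b) Take $\eta$ small and then $M$ large. Under the Bayesian linear model, $\mathbb P((X+\Delta_n,Y)\in\mathcal C)\to1$ for all negligible $\Delta_n$.

The proof is in Appendix D and does not use Assumption 1. In particular, the coupling of Theorem 2 does not exist for any $c>\pi^\dagger$.

Define
$$\Gamma(a)=\sup\{\mathbb E\,\mathrm{tpp}(U):\ \mathbb E\,\mathrm{fdp}(U)\le a\},$$
where $U$ is finitely supported. This is the Bayes benchmark: the curve of [ALM22], convexified as in [NW23]. It is concave and first reaches $1$ at $a=\pi_0$, so it is strictly increasing on $[0,\pi_0]$.

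**Theorem 4 (Optimal power).** Let Assumption 1 hold and $\alpha\in(0,1)$. Every stable sequence of resampling-valid procedures at level $\alpha$ satisfies
$$\limsup\,\mathtt{mTPR}\le\Gamma\big(\alpha\pi_0/\pi^\dagger\big).$$
Algorithm 1 is resampling-valid at level $\alpha$ for all $n,d$. With suitable tuning it is stable, and its limiting $\mathtt{mTPR}$ is arbitrarily close to this bound.

The proof is in Appendix E. For $\alpha\le\pi_0$, the Bayes power can thus be approached if and only if the prior is one-sided. By Theorem 1, the "only if" part does not need stability.

## 5 Conclusion and discussion

Resampling can certify the null proportion of a Bayesian linear model down to $\pi^\dagger$, and stable methods can go no further. The price is exactly a factor $\pi_0/\pi^\dagger$ in the FDR level.

Three restrictions remain. Without stability, we only show that the optimal effective level lies between $\alpha\pi_0/\pi^\dagger$ and $\alpha\pi_0/\kappa(\underline s)$; these bounds merge as $\delta\to\infty$. Without Assumption 1, Theorems 1 and 3 hold, but we do not know whether (3) is sharp. Finally, our upper bounds do not cover procedures whose validity relies on independence across samples.

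## References

- [ALM22] T. Ahn, L. Lin, S. Mei. Near-optimal multiple testing in Bayesian linear models with finite-sample FDR control. arXiv:2211.02778.
- [BB19] R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.
- [BKM+19] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.
- [BM11] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
- [BMN20] R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Inf. Inference*, 2020.
- [Bol14] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
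- [CFJL18] E. Candès, Y. Fan, L. Janson, J. Lv. Panning for gold. *JRSS B*, 2018.
- [CFLM23] M. Celentano, Z. Fan, L. Lin, S. Mei. Mean-field variational inference with the TAP free energy. arXiv:2311.08442.
- [CG15] F. Cheng, Y. Geng. Higher order derivatives in Costa's entropy power inequality. *IEEE Trans. Inf. Theory*, 2015.
- [CT21] W.-K. Chen, S. Tang. On convergence of the cavity and Bolthausen's TAP iterations to the local magnetization. *Comm. Math. Phys.*, 2021.
- [CV21] A. Carpentier, N. Verzelen. Optimal sparsity testing in linear regression model. *Bernoulli*, 2021.
- [DF84] P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.
- [EMS22] A. El Alaoui, A. Montanari, M. Sellke. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. *FOCS*, 2022.
- [FMM21] Z. Fan, S. Mei, A. Montanari. TAP free energy, spin glasses and variational inference. *Ann. Probab.*, 2021.
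- [GR26] Z. Gao, E. Roquain. On min-Storey estimators for multiple testing and conformal novelty detection. arXiv:2603.17984.
- [GW04] C. Genovese, L. Wasserman. A stochastic process approach to false discovery control. *Ann. Statist.*, 2004.
- [Hua24] B. Huang. Capacity threshold for the Ising perceptron. *FOCS*, 2024.
- [Jin08] J. Jin. Proportion of non-zero normal means. *JRSS B*, 2008.
- [KR22] E. Katsevich, A. Ramdas. On the power of conditional independence testing under model-X. *Electron. J. Stat.*, 2022.
- [LF21] X. Li, W. Fithian. Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.
- [LKJR22] M. Liu, E. Katsevich, L. Janson, A. Ramdas. Fast and powerful conditional randomization testing via distillation. *Biometrika*, 2022.
- [LNW21] M. Ledoux, C. Nair, Y. N. Wang. Log-convexity of Fisher information along heat flow. Preprint, 2021.
- [Mon19] A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. *FOCS*, 2019.
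- [MW24] A. Montanari, Y. Wu. Provably efficient posterior sampling for sparse linear regression via measure decomposition. Preprint, 2024.
- [MZ24] A. Montanari, K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? Preprint, 2024.
- [NW23] Y. Nie, Y. Wu. Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.
- [RP16] G. Reeves, H. Pfister. The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact. arXiv:1607.02524.
- [SB95] J. Silverstein, Z. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.*, 1995.
- [SF22] A. Spector, W. Fithian. Asymptotically optimal knockoff statistics via the masked likelihood ratio. arXiv:2212.08766.
- [Tal96] M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
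- [WJ22] W. Wang, L. Janson. A power analysis of the conditional randomization test and knockoffs. arXiv:2010.02304.
- [WR22] R. Wang, A. Ramdas. False discovery rate control with e-values. *JRSS B*, 2022.

## A Proof of Theorem 1

Put $c=\kappa(s)$ and $\nu=(\Pi-c\delta_0)/(1-c)$. The measure $\nu$ may be signed, but $\nu*\phi_s$ is a probability density. For $S\subseteq[d]$, define
$$L_S(y)=\int\phi_{\sigma^2}(y-X_{-S}b)\,\nu^{\otimes S^c}(\mathrm db).$$
If $s\|X_{-S}\|^2<\sigma^2$, splitting the Gaussian kernel shows that $L_S$ is the probability density of
$$X_{-S}\vartheta+\mathcal N\big(0,\sigma^2\mathbf I-sX_{-S}X_{-S}^{\mathsf T}\big),\qquad \vartheta_j\sim_{i.i.d.}\nu*\phi_s.$$
Under $Q_S$, draw $X$ from its nominal law. Draw $Y$ from $L_S$ if $s\|X_{-S}\|^2<\sigma^2$, and put $Y=0$ otherwise. Then $Q_S\in\mathcal Q_S$.

Let $w_S=c^{|S|}(1-c)^{d-|S|}$, and let $p(y\mid X)$ be the density of $Y$ in the Bayesian linear model. Expanding $\Pi=c\delta_0+(1-c)\nu$ in each coordinate other than $j$ gives
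$$\sum_{S\ni j}w_SL_S(Y)=c\,p(Y\mid X,\beta_j=0)=\frac c{\pi_0}\,P_j\,p(Y\mid X).$$
With $E=\{s\|X\|^2<\sigma^2\}$, it follows that
$$\alpha\ge\sum_Sw_S\,\mathbb E_{Q_S}[\mathbf 1_E\mathtt{FDP}_S]=\frac c{\pi_0}\,\mathbb E\Big[\mathbf 1_E\frac{\sum_{j\in\mathcal R}P_j}{|\mathcal R|\vee1}\Big]\ge\frac c{\pi_0}\big(\mathtt{BFDR}-\mathbb P(E^c)\big).\qquad\square$$

## B Proof of Proposition 1

The Fisher information of a density $f=e^u$ evolving by the heat flow satisfies
$$-\mathcal I'\ge\mathcal I^2,\qquad \mathcal I\,\mathcal I''\ge(\mathcal I')^2.\tag{7}$$
The first inequality is classical, and the second is due to [LNW21]. To check them, put $v=u'''+2u'u''+(u')^3/3$. Lemma 1 and Theorem 1 of [CG15] give $-\mathcal I'=\int f(u'')^2$ and $\mathcal I''\ge\int fv^2$. Integration by parts gives $\mathcal I=-\int fu''$ and $\mathcal I'=\int fu'v$. Now apply Cauchy–Schwarz. Both inequalities are preserved by convex combinations.

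Write $a_1=s\mathcal I$, $a_2=-s^2\mathcal I'$ and $a_3=s^3\mathcal I''$. For $R=s-s^2\mathcal I$ we have
$$R'=1-2a_1+a_2\ge(a_1-1)^2,\qquad sR''=-2a_1+4a_2-a_3\le-2a_1+4a_2-a_2^2/a_1.\tag{8}$$

**Part (a), $\delta\ge6$.** By (2), the function $R$ in Assumption 1 has this form with $\mathcal I=(1-\theta)\mathcal I_0+\theta(1-c)\mathcal I_c+\theta c/s$. If $R'=\delta$, then $a_1\le1+\sqrt\delta$. Hence
$$a_2/a_1=2+(\delta-1)/a_1\ge1+\sqrt\delta>2+\sqrt2,$$
and (8) gives $R''<0$. This is the second condition.

With $\theta=0$, the same calculation shows that every critical point of $\delta s-R_0(s)$ is a strict local minimum. This function is positive and tends to $0$ at $s=0$, so it has no critical point. The first condition follows.

**Part (a), sparse priors.** Put $\pi_1=1-\pi_0$. The standard identity $R_0'(s)=s^{-2}\mathbb E[\mathrm{Var}(\beta_1\mid\beta_1+\sqrt sG)^2]$ gives $0\le R_0'(s)\le C\pi_1/s^2$. This yields the first condition for small $\pi_1$. Also, (8) and $s\mathcal I_0\le1$ give $sR_0''\le2$.

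For the second condition, let $a_1,a_2,a_3$ refer to $\mathcal I_c$, and put $w=\theta(1-c)\le\pi_1$. The equation $R'=\delta$ reads
$$\delta=(1-\theta)R_0'+w(1-2a_1+a_2),$$
so $w(a_1-1)\le\sqrt{w\delta}$. The fixed point equation then gives $\delta(s-\sigma^2)\ge-s\sqrt{w\delta}$. Thus for small $\pi_1$ we have $s\ge\sigma^2/2$, $R_0'=O(\pi_1)$, and $wa_2\ge\delta/2$. In particular $a_2\ge\delta/(2\pi_1)$. Since $a_3\ge a_2^{3/2}$ by (7), for small $\pi_1$ we get
$$sR''\le2+wa_2(4-\sqrt{a_2})<0.$$

**Part (b).** Since $R_{\pi_0}\ge0$, the value $c=\pi_0$ is feasible in (3). Every feasible pair has $c\le\kappa(s)$. This settles the one-sided case.

For a two-sided prior, take $c=\kappa(\underline s)$. For $s>\underline s$ we have $\mathcal I_c(s)\le1/(s-\underline s)$, so $R_c(s)\ge-s\underline s/(s-\underline s)$. Hence $s=\underline s(1+\delta^{-1/2})$ is feasible.

Finally, a feasible pair with $c\ge\pi_0$ satisfies $s\le\sigma^2+R_{\pi_0}(s)/\delta$. The function $R_{\pi_0}$ is continuous and strictly below $R_0$. All such $s$ are therefore bounded by some $s'<s_\star$, and $\pi^\dagger\le\kappa(s')<\kappa(s_\star)$. $\square$

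## C Proof of Theorem 2

For a one-sided prior, take $X'=X$ and let $S$ be the true null set. For a two-sided prior it suffices to fix $c\in(\pi_0,\pi^\dagger)$ and construct a coupling with $|S|/d\to c$. Section C.1 applies to both kinds of prior.

### C.1 The starting point

We use the replica formula [BKM+19] (see also [RP16]). For every bounded prior and every $\delta$,
$$\frac1d\mathrm{MI}(\beta;Y\mid X)\to\min_{t>0}\Big\{i(t)+\frac\delta2\big(\sigma^2t-1-\log(\sigma^2t)\big)\Big\},\tag{9}$$
where $i(t)=t\rho/2-\mathbb E\log F(t,t\beta_1+\sqrt tG)$. Under Assumption 1, the unique minimizer is $t_\star$.

**Lemma 1.** There is a vector $h^0$, computed from $Y$ by $o(n)$ adaptive multiplications with $X$ and $X^{\mathsf T}$, with the following properties. The empirical law of $(\beta_j,h^0_j)$ converges in $W_2$ to the law of $(\beta_1,t_\star\beta_1+\sqrt{t_\star}G)$. With $m^0=\partial_h\log F(t_\star,h^0)$, $r^0=(Y-Xm^0)/\sigma^2$ and $\Phi_j=\pi_0/F(t_\star,h^0_j)$,
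$$X^{\mathsf T}r^0\simeq h^0-t_\star m^0,\qquad \frac{|r^0|^2}n\to t_\star,\qquad \frac1d\sum_j\mathbb E|P_j-\Phi_j|\to0.$$

*Proof.* Let $\bar s_0=\sigma^2+\rho/\delta$ and $\bar s_{k+1}=\sigma^2+R_0(\bar s_k)/\delta$, so that $\bar s_k\downarrow s_\star$. Let $\eta_k$ be the posterior mean at noise variance $\bar s_k$, and $\eta_{-1}=0$. Starting from $\hat\beta^0=0$ and $w^0=Y$, run AMP:
$$y^k=\hat\beta^k+X^{\mathsf T}w^k,\qquad \hat\beta^{k+1}=\eta_k(y^k),\qquad w^{k+1}=Y-X\hat\beta^{k+1}+b_kw^k,$$
where $b_k=n^{-1}\sum_j\eta_k'(y^k_j)$.

By state evolution [BM11, BMN20], the joint empirical law of $\beta$ and finitely many $y^k$ converges in $W_2$ to that of $\beta_1$ and $\beta_1+Z_k$. Here $(Z_k)$ is centered Gaussian and independent of $\beta_1$, and
$$\lim\frac{\langle w^k,w^l\rangle}n=\mathbb EZ_kZ_l=\sigma^2+\frac1\delta\mathbb E\big[(\beta_1-\eta_{k-1}(\beta_1+Z_{k-1}))(\beta_1-\eta_{l-1}(\beta_1+Z_{l-1}))\big].$$
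By induction and the tower property, this equals $\bar s_{k\vee l}$. Hence $|w^{k+1}-w^k|^2/n$ and $|\hat\beta^{k+1}-\hat\beta^k|^2/n$ both tend to $\bar s_k-\bar s_{k+1}$. Also $b_k\to R_0(\bar s_k)/(\delta\bar s_k)$, which tends to $1-\sigma^2t_\star$ as $k\to\infty$. Taking $h^0=t_\star y^k$, with $k\to\infty$ slowly, proves all but the last claim.

For the last claim, let $B$ be a set of $\lfloor\epsilon d\rfloor$ coordinates. Since the $\beta_j$ are independent,
$$|B|\,\mathrm{MI}(\beta_1;Y\mid X)\le\mathrm{MI}(\beta;Y\mid X)-\mathrm{MI}(\beta_{-B};Y\mid X,\beta_B).$$
The last term concerns the same model with $d-|B|$ columns. Divided by $d$, it converges to the minimum in (9) with $(1-\epsilon)i(t)$ in place of $i(t)$. The corresponding minimizers tend to $t_\star$ as $\epsilon\to0$. Therefore $\limsup\mathrm{MI}(\beta_1;Y\mid X)\le i(t_\star)$.

Let $\Pi_h(\mathrm db)=e^{bh-t_\star b^2/2}\Pi(\mathrm db)/F(t_\star,h)$. For this step, replace $h^0$ by $0$ on the vanishing event $|h^0|^2>Cd$. Then
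$$\frac1d\sum_j\mathbb E\,\mathrm{KL}\big(\mathcal L(\beta_j\mid X,Y)\,\|\,\Pi_{h^0_j}\big)=\mathrm{MI}(\beta_1;Y\mid X)-\frac1d\sum_j\mathbb E\log\frac{\mathrm d\Pi_{h_j^0}}{\mathrm d\Pi}(\beta_j).$$
The subtracted term tends to $i(t_\star)$. Pinsker's inequality finishes the proof. $\square$

### C.2 A scalar labeling process

Define
$$\theta(t)=\frac{\delta\sigma^2+R_0(1/t)-\delta/t}{(R_0-R_c)(1/t)}.$$
By the first part of Assumption 1, $\theta(t_\star)=0$, $\theta'(t_\star)>0$, and $\theta>0$ beyond $t_\star$. A feasible pair in (3) with a larger value of $c$ supplies $\bar t>t_\star$ with $c<\kappa(1/\bar t)$ and $\theta(\bar t)>1$.

By the second part, a critical point of $\theta$ with value in $(0,1]$ is a strict local maximum. Let $t_1$ be the first time that $\theta=1$. A critical point in $(t_\star,t_1]$ would force a local minimum with value in $(0,1)$ before $\bar t$. Hence $\theta'>0$ on $[t_\star,t_1]$.

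Put $F_0=c$ and $F_1=F-c$. On this interval $F_1/F$ is bounded below. Thus each $h$-derivative of $\log F$ and of $\log F_1$ is bounded.

Draw $T$ with distribution function $\theta$. Independently, draw $h_{t_\star}$ from the density $\phi_{t_\star}F(t_\star,\cdot)$ and a Brownian motion $B$. Let
$$\mathrm dh_t=m_t\,\mathrm dt+\mathrm dB_t,\qquad m_t=\partial_h\log F_\bullet(t,h_t),\qquad D_t=\partial_h^2\log F_\bullet(t,h_t).$$
Before $T$, we take $F_\bullet=F$. At time $T$ we draw a label $\ell\in\{0,1\}$ with probabilities $(F_\ell/F)(T,h_T)$, and from then on $F_\bullet=F_\ell$.

The functions $F,F_0,F_1$ are positive and annihilated by $\partial_t+\frac12\partial_h^2$. By Girsanov's theorem, given $T$ and the starting point, the labeled path has density $F_\ell(t_1,h_{t_1})/F(t_\star,h_{t_\star})$ relative to Wiener measure. In particular, given $T$, the state at time $t$ has density $\phi_tF_\bullet$. Moreover $\mathbb P(\ell=0\mid h_{t_\star})=c/F(t_\star,h_{t_\star})$.

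The process $m_t$ is a bounded martingale, with $\mathrm dm_t=D_t\,\mathrm dB_t$ away from $T$. Its jump at $T$ is centered because $F_0+F_1=F$, and has second moment $(R_0-R_c)(1/T)$ given $T$. Put $q(t)=\mathbb Em_t^2$. Equation (2), the definition of $\theta$, and Gaussian integration by parts give
$$\rho-q(t)=\mathbb ED_t=\delta(1/t-\sigma^2),\qquad \mathbb E[h_tm_t]=t\rho.\tag{10}$$
Also $\delta/t^2=q'(t)=\mathbb ED_t^2+\theta'(t)(R_0-R_c)(1/t)$. Therefore
$$t_1^2\,\mathbb ED_{t_1}^2<\delta.\tag{11}$$

Define the label entropy and the potential
$$\mathsf H=-\mathbb E\log\frac{F_\ell}{F}(T,h_T),\qquad \Psi(t)=\mathbb E\log F_\bullet(t,h_t)-\frac{tq(t)}2-\frac\delta2\log\frac{2\pi e}t.$$
By Itô's formula, the first term of $\Psi$ changes by $\frac12\int q-\mathsf H$ over $[t_\star,t_1]$. Since $tq'=\delta/t$, we obtain the first identity below. The second follows from (9) and (10).
$$\Psi(t_1)=\Psi(t_\star)-\mathsf H,\qquad \lim\frac1d\mathbb E\log p(Y\mid X)=\Psi(t_\star).\tag{12}$$

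### C.3 Labeling the columns

**Lemma 2.** There are random $h\in\mathbb R^d$ and $\ell\in\{0,1\}^d$ with the following properties. Put $S=\{j:\ell_j=0\}$, $m_j=\partial_h\log F_{\ell_j}(t_1,h_j)$ and $r=(Y-Xm)/\sigma^2$.

(a) The empirical law of $(h_j,\ell_j)$ converges in $W_2$ to the terminal law of the scalar process.

(b) $X^{\mathsf T}r\simeq h-t_1m$ and $|r|^2/n\to t_1$.

(c) $X$ differs by a matrix of rank $o(n)$ from a copy of $X$ independent of $(h,\ell)$.

(d) The conditional entropy satisfies $H(S\mid X,Y)\ge d\,\mathsf H-o(d)$.

For fixed $L$, one can construct $L$ such sets with $\mathbb P(j\in S^l\mid h^0,S^1,\dots,S^{l-1})=c\Phi_j/\pi_0$.

*Proof.* **Step 1. Queries.** We use Gaussian conditioning [Bol14, BM11]. Suppose that $X$ has been revealed adaptively on a subspace $V\subset\mathbb R^d$, and $X^{\mathsf T}$ on a subspace $E\subset\mathbb R^n$, both of dimension $o(n)$. Write $\mathsf P$ for orthogonal projections. Given the past, $\mathsf P_E^\perp X\mathsf P_V^\perp$ is a projected fresh Gaussian matrix.

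For $v$ determined by the past, we can therefore write $\mathsf P_E^\perp X\mathsf P_V^\perp v=n^{-1/2}|\mathsf P_V^\perp v|\,\mathsf P_E^\perp\xi$. Completing $\xi$ on $E$ with auxiliary noise makes it exactly standard Gaussian and independent of the past. A query $X^{\mathsf T}u$ produces a standard Gaussian vector $\zeta$ in the same way. If $|u|,|v|=O(\sqrt n)$, $\mathsf P_Vv\simeq0$ and $\mathsf P_Eu\simeq0$, then
$$Xv\simeq\mathsf P_EXv+\frac{|v|}{\sqrt n}\xi,\qquad X^{\mathsf T}u\simeq\mathsf P_VX^{\mathsf T}u+\frac{|u|}{\sqrt n}\zeta.\tag{13}$$

**Step 2. Construction.** Reveal $\beta$, $W$, $X\beta$, the products used in Lemma 1, and $Xm^0$. Take a grid $u_k=t_\star+k\epsilon$ with $u_K=t_1$. Start one copy of the scalar process from each $h^0_j$, with independent times $T_j$. Let $\zeta^1$ be an auxiliary standard Gaussian vector. For $k=1,\dots,K$, do the following.

1. Run the copies over $[u_{k-1},u_k]$ with Brownian increments $-\sqrt\epsilon\,\zeta^k$. Use independent Brownian bridges inside the interval and independent uniforms to draw the labels. Let $v^k\in\mathbb R^d$ collect the increments of $m_t$.
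2. Query $Xv^k$ to obtain $\xi^k$. Then query $X^{\mathsf T}\xi^k$ to obtain $\zeta^{k+1}$.

Given the initial history, the $d$ labeled paths are exactly independent copies of the scalar process with the prescribed starting points. Their laws depend continuously on these points, by the explicit density in Section C.2. Lemma 1 and the law of large numbers give (a). Refreshing the revealed part of $X$ gives (c).

**Step 3. Entropy.** Condition on $X,\beta,W$ and all auxiliary randomness except the label uniforms. Reveal the labels in the order of the $T_j$. The position of copy $j$ at time $T_j$ is a function of the earlier labels. By the chain rule, the conditional entropy of $S$ is
$$-\sum_j\mathbb E\log\frac{F_{\ell_j}}{F}(T_j,h_{j,T_j})=d\,\mathsf H+o(d).$$
Conditioning reduces entropy, so (d) follows.

**Step 4. The TAP equations.** By (10),
$$\frac{|v^k|^2}n\to\lambda_k^2:=\frac1{u_{k-1}}-\frac1{u_k},\qquad -\frac{\langle\zeta^k,v^k\rangle}n\to\mu_k:=\frac1{\sqrt\epsilon}\int_{u_{k-1}}^{u_k}\Big(\frac1t-\sigma^2\Big)\mathrm dt.$$
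Given the history before $\zeta^k$, the entries of $v^k$ are independent, bounded and centered. Hence $Nv^k\simeq0$ for every matrix $N$ of bounded norm and rank $o(n)$ determined by that history. The same holds for $\xi^k$ and its own past.

Only the most recent query therefore contributes to each projection in (13). With $\xi^0=0$, induction gives
$$Xv^k\simeq\lambda_k\xi^k-\mu_k\xi^{k-1},\qquad X^{\mathsf T}\xi^k\simeq\zeta^{k+1}+v^k/\lambda_k.$$
The two projection coefficients come from $\langle X^{\mathsf T}\xi^{k-1},v^k\rangle/n\to-\mu_k$ and $\langle Xv^k,\xi^k\rangle/|v^k|^2\to1/\lambda_k$.

Since $\lambda_k-\mu_{k+1}=\sigma^2\sqrt\epsilon+O(\epsilon^{3/2})$, summation gives, up to vectors of norm $O(\sqrt{\epsilon n})$,
$$r=r^0-\sqrt\epsilon\sum_k\xi^k,\qquad X^{\mathsf T}r=X^{\mathsf T}r^0-\sqrt\epsilon\sum_k\zeta^k-\sum_k\sqrt{u_{k-1}u_k}\,v^k.$$
The first identity gives $|r|^2/n=t_1+O(\sqrt\epsilon)$. To the same accuracy, the last two terms of the second equal $\int\mathrm dB_t-\int t\,\mathrm dm_t=\int\mathrm d(h_t-tm_t)$. Now use Lemma 1 and let $\epsilon\to0$ slowly with $n$. This proves (b).

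For the last assertion, repeat Step 2 from the same $h^0$, keeping the earlier queries in the history. $\square$

### C.4 A determinant

From now on $t=t_1$ and $D=D_{t_1}$. Let $\mathsf D$ be diagonal with entries $\partial_h^2\log F_{\ell_j}(t,h_j)$. For $z\in\mathbb C$, put
$$A_z=\mathbf I+\big(X^{\mathsf T}X/\sigma^2-(t+z)\mathbf I\big)\mathsf D.$$
The matrix $\mathsf DA_0$ is symmetric. Hence $A_z^*A_z$ is real, and
$$|A_zv|^2=|A_{\operatorname{Re}z}v|^2+(\operatorname{Im}z)^2|\mathsf Dv|^2.$$
For bounded $\|X\|$ and $|z|$, and $\operatorname{Im}z>0$, it follows that
$$\|A_z^{-1}\|\le\frac C{\operatorname{Im}z},\qquad |A_0v|\le\Big(1+\frac{|\operatorname{Re}z|}{\operatorname{Im}z}\Big)|A_zv|.\tag{14}$$
The same statements hold for the $S^c\times S^c$ block of $A_z$. This block has the same determinant as $A_z$, because $\mathsf D$ vanishes on $S$.

**Lemma 3.** For small $\epsilon>0$ there is $z$ with $\operatorname{Im}z>0$ and $|\operatorname{Re}z|\le C\epsilon\operatorname{Im}z$ such that
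$$\frac1d\log|\det A_z|\to\delta\big(\sigma^2t-1-\log(\sigma^2t)\big)+O(\epsilon).$$

*Proof.* Put
$$g=\mathbb E\frac{D}{1-i\epsilon D},\qquad w=\frac1{\sigma^2+g/\delta},\qquad z=i\epsilon+w-t.$$
By (10), $w=t+O(\epsilon)$ and $z=i\epsilon(1-t^2\mathbb ED^2/\delta)+O(\epsilon^2)$. By (11), $z$ has the stated properties. It remains to show
$$\frac1d\log|\det A_z|\to\operatorname{Re}\Big\{\mathbb E\log(1-i\epsilon D)+\delta\big(\sigma^2w-1-\log(\sigma^2w)\big)\Big\}.\tag{15}$$

By (14), a perturbation of $X$ with rank $o(n)$ and bounded norm does not affect the limit. We may therefore take $X$ independent of $\mathsf D$, by Lemma 2(c). Again by (14), both sides of (15) are continuous under uniformly small changes of $\mathsf D$ and $D$, with $z$ changed accordingly. We may thus assume that $|D|$ and the diagonal entries of $|\mathsf D|$ are bounded below.

Now $A_z=(\mathsf M-z\mathbf I)\mathsf D$, where $\mathsf M=\mathsf D^{-1}-t\mathbf I+X^{\mathsf T}X/\sigma^2$. By the Marchenko–Pastur theorem in the form of [SB95], the spectral law of $\mathsf M$ converges. Its Stieltjes transform at any $z$ in the upper half-plane is the unique solution $g$ in that half-plane of
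$$g=\mathbb E(D^{-1}-t-z+w)^{-1},\qquad w=1/(\sigma^2+g/\delta).$$
Our triple $(z,g,w)$ solves these equations. As a function of $z$,
$$\mathbb E\log(D^{-1}-t-z+w)+\delta\big(\sigma^2w-1-\log(\sigma^2w)\big)$$
has derivative $-g$, since it is stationary in $w$. It equals $\log(-z)+o(1)$ as $z\to i\infty$. It is therefore the logarithmic potential of the limiting spectral law. Adding $\mathbb E\log|D|$ to its real part gives (15). $\square$

### C.5 Comparison with a law having exact nulls

Fix $\eta>0$ and define a law of $(S,X,Y)$ as follows.

1. Draw $(h_j,\ell_j)$ i.i.d. with density $\phi_tF_\ell(t,\cdot)$, and define $S$ and $m$ as in Lemma 2. Independently draw $r\sim\mathcal N(0,t\mathbf I_n)$.
2. For $j\in S$, draw $x_j$ from $\mathcal N(0,\mathbf I/n)$. For $j\notin S$, draw it from this law conditioned on $\langle x_j,r\rangle=h_j-tm_j+\eta G_j$, with independent standard normals $G_j$.
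3. Put $Y=Xm+\sigma^2r$.

Since $m$ vanishes on $S$, the conditional law given $S$ lies in $\mathcal Q_S$. Take as reference the product of counting measure, the nominal law of $X$, and Lebesgue measure. The density of our law is then
$$p_\eta(S,X,Y)=\int_{\mathbb R^{S^c}}\Omega(h)\,\phi_{\eta^2}(\mathcal E(h))\,\mathrm dh.$$
Here $r=(Y-Xm(h))/\sigma^2$, $\mathcal E(h)=X_{-S}^{\mathsf T}r-h+t\,m(h)$, and
$$\Omega(h)=c^{|S|}\sigma^{-2n}\phi_t(r)\prod_{j\notin S}\frac{\phi_t(h_j)F_1(t,h_j)}{\phi_{|r|^2/n}(\langle x_j,r\rangle)}.$$

We evaluate $p_\eta$ at the triple $(S,X,Y)$ of Lemma 2, and let $h$ be the vector given there. Parts (a) and (b), together with (10), give $\mathcal E(h)\simeq0$ and
$$\frac1d\log\Omega(h)\to\mathbb E\log F_\ell(t,h_t)-t\rho+\frac{tq(t)}2-\frac\delta2\log(2\pi et\sigma^4).\tag{16}$$

Restrict $A_z$ to $S^c$, so that the Jacobian of $\mathcal E$ at $h$ is $-A_0$. Take $z$ from Lemma 3 and let $v\sim\mathcal N(0,\eta^2(A_z^*A_z)^{-1})$. A change of measure gives
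$$p_\eta=\frac1{|\det A_z|}\,\mathbb E_v\Big[\Omega(h+v)\exp\frac{|A_zv|^2-|\mathcal E(h+v)|^2}{2\eta^2}\Big].$$
By (14), with probability at least $1/2$ over $v$,
$$|A_zv|^2\le2\eta^2d,\qquad |v|^2\le C_\epsilon\eta^2d,\qquad \sum_jv_j^4\le C_\epsilon\eta^4d.$$
The function $m$ has bounded derivatives. On this event, for small $\eta$, Taylor's formula and (14) give
$$|\mathcal E(h+v)|\le(1+C\epsilon)|A_zv|+(C_\epsilon\eta^2+o(1))\sqrt d,\qquad \log\Omega(h+v)\ge\log\Omega(h)-C_\epsilon\eta d.$$
Subtract the limit in Lemma 3 from (16), and use $\delta(1-\sigma^2t)=t(\rho-q(t))$. With probability tending to one,
$$\frac1d\log p_\eta(S,X,Y)\ge\Psi(t_1)-C\epsilon-C_\epsilon\eta.\tag{17}$$

To pass to expectations, put $\bar p=\frac12p_\eta+2^{-d-1}\phi_1(Y)$. Under $\bar p$, the conditional law given $S$ still lies in $\mathcal Q_S$. Moreover $d^{-1}\log\bar p\ge-C(1+|Y|^2/d)$, which is uniformly integrable. By (12), (17) and Lemma 2(d),
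$$\mathrm{KL}\big(\mathcal L(S,X,Y)\,\|\,\bar p\big)=\mathbb E\log p(Y\mid X)-H(S\mid X,Y)-\mathbb E\log\bar p\le(C\epsilon+C_\epsilon\eta+o(1))\,d.$$

Let $\gamma_S$ be the nominal law of $X_S$. By the chain rule, the left side is at least
$$\mathcal K=\mathbb E\,\mathrm{KL}\big(\mathcal L(X_S\mid S,X_{-S},Y)\,\|\,\gamma_S\big).$$
This quantity does not depend on $\eta$ or on the $\epsilon$ of Lemma 3. Hence $\mathcal K=o(d)$.

Talagrand's inequality [Tal96] states that $W_2^2(\mu,\gamma_S)\le(2/n)\,\mathrm{KL}(\mu\|\gamma_S)$. Applied conditionally on $(S,X_{-S},Y)$, it gives $X_S'$ with conditional law $\gamma_S$ and $\mathbb E\|X_S-X_S'\|_F^2\le2\mathcal K/n\to0$. Put $X'_{-S}=X_{-S}$. Finally, $|S|/d\to c$ by Lemma 2(a). $\square$

## D Proof of Theorem 3

**Part (a).** Shrinking $S$ enlarges $\mathcal Q_S$, so assume $|S|=\lceil cd\rceil$. Given $(X_{-S},Y)$, the event $\mathcal T_{2\eta}$ has probability $\tilde{\mathbb P}_S(\mathcal T_{2\eta})$ under $Q$. The event $\mathcal C$ requires this number to be at most $\alpha$. Hence $Q(\mathcal C)\le\alpha$.

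**Part (b).** Constants in $O(1/M)$ and $O(\eta+1/M)$ below do not depend on $M$ or $\eta$.

**Step 1. Existence of the denoisers.** Trigonometric polynomials are dense in $L^2$ of any finite measure on $\mathbb R$. They therefore suffice in (1), and $R_c$ is upper semicontinuous. Since $\kappa(s)\le F(1/s,0)\to\pi_0<c$ as $s\to0$, we have $R_c=-\infty$ near $0$.

Because $c>\pi^\dagger$, compactness gives $\gamma>0$ with $\sigma^2+R_c(s)/\delta<s-\gamma$ on $(0,s_0]$. We can thus choose each $g_k$ so that $s_{k+1}<s_k-\gamma$. Rescaling $g_k$ slightly avoids $s_{k+1}=0$. After finitely many steps, $s_K<0$.

Put $v_k=\tilde s_k-s_k$, and let $\nu_k$ be the signed measure $(\Pi-c\delta_0)*\phi_{s_k}$. By construction $f_k*\phi_{\tilde s_k}=g_k*\phi_{s_k}$, so the cross terms in (5) and (6) agree. Subtracting gives $v_0=0$ and
$$\delta\,v_{k+1}=\mathbb Ef_k(\beta_1+\sqrt{\tilde s_k}G)^2-\int g_k^2\,\mathrm d\nu_k.\tag{18}$$

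**Step 2. The recursion under the linear model.** This step holds for any bounded Lipschitz $f_k$, and for every vector computed in evaluating $r^K(\emptyset,\emptyset)$ or $z^K(\emptyset,\emptyset)$. Each such vector omits at most $K+1$ blocks of each kind. We claim that $|r^k|^2/n\to\tilde s_k+O(1/M)$. We also claim that on each retained block, the empirical law of $(\beta_j,z_j^k)$ converges to that of
$$(\beta_1,\ \lambda\beta_1+\sqrt sG),\qquad \lambda=1+O(1/M),\quad s=\tilde s_k+O(1/M).$$

We argue by induction. Given $\beta$, the vector $m=m^k(I\cup\{a\},J)$ is independent of the rows in $a$. The entries of $r^k$ on $a$ are thus conditionally i.i.d. $\mathcal N(0,\sigma^2+|\beta-m|^2/n)$. This gives the first claim.

The vector $r=r^k(I,J\cup\{b\})$ depends on $X_b$ only through $u=X_b\beta_b$. Conditioning on $u$, $\beta$, $W$ and the other columns gives
$$X_b^{\mathsf T}r\simeq\frac{\langle u,r\rangle}{|\beta_b|^2}\beta_b+\frac{|r|}{\sqrt n}\zeta,$$
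with $\zeta$ an independent standard Gaussian vector. On a row block $a\notin I$, the vector $r_a-u_a$ is independent of $u_a$ given $\beta$. Hence $\langle u,r\rangle/|\beta_b|^2\to1-|I|/M$, which gives the second claim.

For any $\eta$ and all large $M$, we conclude that $\mathbb P(\mathcal T_\eta)\to1$.

**Step 3. Reduction to a fixed response.** Every vector $w$ in (4) satisfies
$$|w(X,y)-w(X',y')|\le C_M(1+\|X\|+\|X'\|)^C\big[(\sqrt n+|y|)\|X-X'\|_F+|y-y'|\big].\tag{19}$$
Hence $(X+\Delta_n,Y)\in\mathcal T_{2\eta}$ with probability tending to one.

Choose $C_0$ so that $\|X\|\le C_0$ and $|Y|\le C_0\sqrt n$ with probability tending to one. We shall prove the following for each deterministic $y$ with $|y|\le C_0\sqrt n$ and each $S$ of size $\lceil cd\rceil$. With the response fixed at $y$,
$$\mathbb P_X\big(\|X\|\le C_0,\ \tilde{\mathbb P}_S(\mathcal T_{3\eta})\ge\alpha/2\big)\le e^{-\gamma'n^{3/2}}\tag{20}$$
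for large $n$, where $\gamma'>0$ does not depend on $y$ or $S$.

This suffices. Take a union bound over the at most $2^d$ sets $S$, and over an $\epsilon\sqrt n$-net of responses, which has $e^{O(n)}$ points. For small fixed $\epsilon$, (19) then gives $\tilde{\mathbb P}_S(\mathcal T_{2\eta})\le\alpha/2+o(1)$ at $(X+\Delta_n,Y)$, simultaneously for all $S$.

**Step 4. Concentration.** Fix $S$ and $y$, and use tildes for moments under $\tilde{\mathbb P}_S$. By (19) and the Gaussian Poincaré inequality, $\widetilde{\mathrm{Var}}\,\psi(w)\le C_M$ for each 1-Lipschitz $\psi$ and each vector $w$ in (4). This holds whenever the fixed submatrix that $w$ reads has norm at most $C_0$. In particular,
$$\|\widetilde{\mathrm{Cov}}(w)\|\le C_M,\qquad \widetilde{\mathrm{Var}}\,|w-\tilde{\mathbb E}w|\le C_M,\qquad \widetilde{\mathrm{Var}}\,|w|\le C_M.$$
Write $v(r)=n^{-1}\operatorname{tr}\widetilde{\mathrm{Cov}}(r)$.

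*Columns.* Let $r=r^k(I,J\cup\{b\})$ and $\omega\in\Lambda$. Since $y$ is fixed, the function $\chi(x)=\tilde{\mathbb E}e^{i\omega\langle x,r-\tilde{\mathbb E}r\rangle}$ is independent of $X_b$. It is $C_M$-Lipschitz, and its mean over $x\sim\mathcal N(0,\mathbf I/n)$ is $e^{-\omega^2v(r)/2}+O(n^{-1/2})$.

The left side of the next display therefore has mean $O(n^{-1/2})$ and is $O(n^{-1/2})$-Lipschitz in $X_b$. By Gaussian concentration, outside an event of probability $e^{-\gamma'n^{3/2}}$,
$$\frac1d\sum_{j\in b\setminus S}\big|\chi(x_j)-e^{-\omega^2v(r)/2}\big|\le n^{-1/4}.\tag{21}$$

*Rows.* Let $m=m^k(I\cup\{a\},J)$ and $r=r^k(I,J)$. For a row $i\in a$,
$$\widetilde{\mathrm{Var}}(r_i)=X_{i,-S}\,\widetilde{\mathrm{Cov}}(m_{-S})\,X_{i,-S}^{\mathsf T}+\tilde{\mathbb E}|m_S|^2/n.$$
The covariance matrix has bounded norm and is independent of the rows in $a$. By Bernstein's inequality, with the same form of failure probability,
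$$\Big|\frac1{|a|}\sum_{i\in a}\widetilde{\mathrm{Var}}(r_i)-\frac{\tilde{\mathbb E}|m|^2-|\tilde{\mathbb E}m_{-S}|^2}n\Big|\le n^{-1/4}.\tag{22}$$

**Step 5. Deconvolution.** The number of instances of (21) and (22) does not grow with $n$. Suppose that they all hold, that $\|X\|\le C_0$, and that $\tilde{\mathbb P}_S(\mathcal T_{3\eta})\ge\alpha/2$. The statistics defining $\mathcal T_{3\eta}$ concentrate under $\tilde{\mathbb P}_S$. Their means are therefore within $4\eta$ of their targets for large $n$. Write $\approx$ for equality up to $O(\eta+1/M)$.

We show by induction that $v(r^k)\approx v_k$. For $k=0$ both sides vanish. Assume the claim at level $k$, and put $\bar z=\tilde{\mathbb E}z^k$.

For retained $j\in S$, the column $x_j$ is fresh, so $\tilde{\mathbb E}e^{i\omega z_j^k}\approx e^{-\tilde s_k\omega^2/2}$. For $j\notin S$, (21) gives
$$\frac1d\sum_{j\notin S}\big|\tilde{\mathbb E}e^{i\omega z^k_j}-e^{i\omega\bar z_j-v_k\omega^2/2}\big|\approx0.\tag{23}$$
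Comparing the sum over all $j$ with its target yields
$$\frac1d\sum_{j\notin S}e^{i\omega\bar z_j}\approx\big(\mathbb Ee^{i\omega\beta_1}-c\big)e^{-s_k\omega^2/2}=\int e^{i\omega x}\,\nu_k(\mathrm dx).$$
By (23) and the definition of $f_k$, the values $\tilde{\mathbb E}m_j^{k+1}$ and $g_k(\bar z_j)$ agree in mean absolute error over $j\notin S$, to the same accuracy. Consequently
$$\frac1d|\tilde{\mathbb E}m^{k+1}_{-S}|^2\approx\int g_k^2\,\mathrm d\nu_k,\qquad \frac1d\tilde{\mathbb E}|m^{k+1}|^2\approx\mathbb Ef_k(\beta_1+\sqrt{\tilde s_k}G)^2.$$
Equations (22) and (18) now give $v(r^{k+1})\approx v_{k+1}$.

At the last level,
$$0\le\frac{|\tilde{\mathbb E}r^K|^2}n=\frac{\tilde{\mathbb E}|r^K|^2}n-v(r^K)\approx s_K<0.$$
This is a contradiction for small $\eta$ and large $M$. Hence (20) holds. $\square$

## E Proof of Theorem 4

**Part (1). The upper bound.** Fix $\epsilon>0$ and let $\mathcal R=\mathcal R(X,Y)$. With $\Phi_j$ from Lemma 1, put $a(\mathcal R)=|\mathcal R|^{-1}\sum_{j\in\mathcal R}\Phi_j$ if $|\mathcal R|\ge\epsilon d$, and $a(\mathcal R)=0$ otherwise. We claim that
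$$\limsup\,\mathbb E\,a(\mathcal R)\le\alpha\pi_0/\pi^\dagger.\tag{24}$$
For a one-sided prior, this follows from $\mathtt{BFDR}\le\alpha$ and Lemma 1.

For a two-sided prior, fix $c\in(\pi_0,\pi^\dagger)$ and take $S^1,\dots,S^L$ from Lemma 2. Section C.5 supplies a matrix $X^l$ for each of them. Validity at $(X^l,Y)$, followed by stability, gives
$$\mathbb E\,\frac{|\mathcal R\cap S^l|}{|\mathcal R|\vee\epsilon d}\le\alpha+o(1).$$
For each $j$, the variables $\mathbf 1\{j\in S^l\}-c\Phi_j/\pi_0$ are martingale differences in $l$. Their average has second moment at most $1/L$. Averaging over $l$ therefore gives
$$\frac c{\pi_0}\,\mathbb E\,a(\mathcal R)\le\alpha+\frac1{\epsilon\sqrt L}+o(1).$$
Letting $L\to\infty$ and $c\uparrow\pi^\dagger$ proves (24).

The empirical law of the $\Phi_j$ converges to the atomless law of $\Phi$. Compare $\mathcal R$ with the $|\mathcal R|$ coordinates having the smallest $\Phi_j$. With probability tending to one, every set of size at least $\epsilon d$ satisfies
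$$\frac{\sum_{j\in\mathcal R}(1-\Phi_j)}{(1-\pi_0)d}\le\Gamma\big(a(\mathcal R)+\epsilon\big)+\epsilon.$$
Smaller sets contribute at most $\epsilon/(1-\pi_0)$ to the power. Lemma 1, Jensen's inequality and (24) give
$$\limsup\,\mathtt{mTPR}\le\Gamma(\alpha\pi_0/\pi^\dagger+\epsilon)+O(\epsilon).$$
The concave function $\Gamma$ is continuous on $(0,\infty)$, so we may let $\epsilon\to0$.

Without stability, Theorem 1 gives (24) with $\kappa(\underline s)$ in place of $\pi^\dagger$. The same argument then bounds the power by $\Gamma(\alpha\pi_0/\kappa(\underline s))$.

**Part (2). Validity of Algorithm 1.** Let $Q\in\mathcal Q_S$. If $|S|\ge cd$, the FDR is at most $Q(\mathcal C)\le\alpha$.

Now let $|S|<cd$. For $j\in S$ in block $b$, the column $x_j$ is independent of $r^K(\emptyset,\{b\})$, so $Z_j$ is exactly standard normal. Given $U=u>0$, the size requirement in Step 4 bounds the FDR by
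$$(1+\epsilon)\frac{|S|\,\mathbb P(\Phi\le u\mid\beta_1=0)}{d\,\mathbb P(\Phi\le u)}\le(1+\epsilon)\frac c{\pi_0}\mathrm{fdp}(u).$$
Its expectation over $U$ is at most $\alpha$.

**Part (3). Power and stability.** Take $c$ close to $\pi^\dagger$ and $\epsilon$ small. Then choose an admissible $U$ with $\mathbb E\,\mathrm{tpp}(U)$ close to $\Gamma(\alpha\pi_0/\pi^\dagger)$. By Theorem 3, the certificate passes with probability tending to one.

With posterior mean denoisers, $\tilde s_K\to s_\star$ as $K\to\infty$. By Step 2 of Appendix D, the empirical law of $(\beta_j,Z_j)$ converges. Its limit is a Gaussian channel, which is arbitrarily close to the law of $(\beta_1,\sqrt{t_\star}\beta_1+G)$ for large $K$ and then large $M$. The size requirement thus holds with a strict margin, and the limiting power is arbitrarily close to $\mathbb E\,\mathrm{tpp}(U)$.

Under a negligible perturbation the certificate still passes, and by (19) the vector $Z$ moves by $o(\sqrt d)$. Its limiting empirical law has no atoms, and the rejection region has finitely many boundary points. Only $o(d)$ decisions change, so the procedure is stable. $\square$
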